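# The Bandwidth Cost of Aligned Tiers in Time-triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning (TT-Fed), a user of tier $m$ can upload only in rounds whose index is a multiple of $m$. We determine what this rule costs in a symmetric network, with one user in each tier $1,\dots,M$ and identical error-free links that carry at most $B$ uploads per round. A synchronous protocol serves every user once per $M$ rounds with $B=1$. Let $\theta$ be the largest fraction of this rate that a TT-Fed schedule can give to all users, and let $L=\log\log M$. As $M\to\infty$, we prove that $\theta=\exp((2+o(1))\sqrt{L+\log B})/\log M$ whenever $\log B=o(L^2)$. We also prove that $\theta$ rises from $0$ to $1$ along a Gaussian profile centered at $\log B=L^2/2$. The upper bounds hold for every schedule, and an explicit schedule matches them. For a quadratic loss, with one noisy gradient per upload and a bound on the average noise variance, $1/\theta$ is exactly the long-run slowdown of the best server relative to the synchronous protocol. For equal variances and $B=(\log M)^{c+o(1)}$, we find the exact power of $\log M$ in the slowdown. It is positive precisely when $c<\log 4-1$.

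**Index Terms.** Federated learning, user selection, lower bounds, list decoding, divisors.

## I. Introduction

Federated learning over a wireless network must cope with slow users and with a narrow uplink. Zhou, Deng, Xia, Wu and Bennis [1] address both with TT-Fed. The server aggregates at fixed intervals, and a user who needs $m$ intervals for an update belongs to tier $m$. Tier $m$ may upload in round $k$ exactly when $m\mid k$. This aligns the tiers, so that one broadcast restarts several of them. The authors pose the problem of selecting users under a bandwidth budget so as to minimize the final loss. They split it into one subproblem per round and treat each greedily.

Alignment also makes the tiers compete for the same rounds. Every upload opportunity of tier $12$, for example, is shared with tiers $1,2,3,4$ and $6$. We ask how much of this competition the best selection rule can remove.

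Other analyses of training with fixed computation times do not answer this question. The fixed-interval method of Fraboni et al. [2], the time complexities of Tyurin and Richtárik [3], and the rescaled method of Mahran et al. [4] do not limit the number of simultaneous uploads. Windows and pinwheel scheduling [5], [6] do limit it, but there the scheduler is free to choose the slots of each task.

The closest results are in number theory. Erdős and Pomerance [7] asked how long an interval must be to contain distinct multiples of $1,\dots,M$. In our terms, this is the time needed to serve every tier once with $B=1$. Recent progress [8]–[10] concerns the worst intervals, whereas training depends on long-run rates.

For these rates, the best upper bound we know follows from Ford's theorem [11]. The integers with a divisor in $(M/2,M]$ have density of order $(\log M)^{-\delta}(\log\log M)^{-3/2}$, where $\delta=0.086\ldots$. Hence some tier receives at most a fraction $O(B(\log M)^{-\delta}(\log\log M)^{-3/2})$ of the rate $1/M$. A density argument of this kind goes back to [7]. The bound says nothing once $B\ge(\log M)^{\delta+\varepsilon}$.

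We determine the answer for all $B$. Our results concern one user per tier and identical error-free links, and they are asymptotic in $M$. The contributions are as follows.

- **The optimal rate.** We find the best max-min upload rate to first order in the exponent, uniformly in $B$. For every polylogarithmic $B$, some tier receives only a fraction $(\log M)^{-1+o(1)}$ of the synchronous rate. This replaces the exponent $0.086$ by the optimal exponent $1$.
- **The bandwidth threshold.** A fixed fraction of the synchronous rate requires $B=\exp((\frac12+o(1))(\log\log M)^2)$, and we determine the Gaussian transition at this threshold. For comparison, only about $\log M$ tiers are ready in an average round.
- **The effect on learning.** For a quadratic loss with one noisy gradient per upload, we express the long-run minimax loss of an arbitrary server through the rate region. Under an average variance bound, it is governed by the max-min rate. Under equal variances and polylogarithmic $B$, we find its exact power of $\log M$.
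- **The room for improvement in [1].** For suitable $B$, the max-min rate of the greedy rule of [1] can be improved by a factor $(\log M)^{1-o(1)}$. It can never be improved by more than $(e^\gamma+o(1))\log M$.

The main idea is to regard the round index $k=mt$ as a noisy observation of the tier $m$. A scheduler is then a list decoder with list size $B$. Our impossibility proofs adapt the channel coding converses of Arimoto [13] and of Verdú and Han [14]. Our constructions use Rankin's trick and the grouping of primes by $\log\log p$, both standard in the theory of divisors [11], [12].

Section II gives the model, and Section III states the limits on convergence. Section IV presents the schedule and analyzes the greedy rule. Section V gives examples, and Section VI concludes.

## II. System Model

### A. Time-triggered Uploads

There are $M$ users, and user $m$ forms tier $m$. It computes for $m-1$ rounds and transmits during the next one. All users have equal data sizes and identical error-free links without fading. Each upload therefore needs the same bandwidth, and we measure the budget by the number $B\ge1$ of uploads that fit in a round. This is the symmetric case of the model in [1], with the channel randomness removed.

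**Definition 1 (Schedule).** A schedule selects, in each round $k$, a set $\Lambda_k\subseteq\{m\le M: m\mid k\}$ with $|\Lambda_k|\le B$. We write $N_m(K)$ for the number of rounds $k\le K$ with $m\in\Lambda_k$.

Our benchmark is a *synchronous protocol* with the same users and $B=1$. It broadcasts once every $M$ rounds, and user $m$ transmits in the $m$-th round of each frame. Every user then uploads at rate $1/M$.

### B. Learning Task

User $m$ has the loss $F_m(w)=\frac12(w-\mu_m)^2$ on $\mathbb R$, and the goal is to minimize $F=\frac1M\sum_mF_m$. As in [1], an upload carries one local gradient step from a model sent by the server. We let the gradient have fresh $\mathcal N(0,\sigma_m^2)$ noise. An upload is thus equivalent to one sample from $\mathcal N(\mu_m,\sigma_m^2)$.

The server is otherwise unrestricted. It may select users adaptively and at random, store every message, and output any estimate $\hat w$ after $K$ rounds. We consider the minimax value of $\mathbb E[F(\hat w)-\min F]$ over all $\mu\in\mathbb R^M$, under two noise models:

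- $\mathcal E^{\rm av}_K$ is the value when the variances are only known to satisfy $\frac1M\sum_m\sigma_m^2\le\sigma^2$.
- $\mathcal E^{\rm eq}_K$ is the value when $\sigma_m=\sigma$ for all $m$.

By averaging its samples, the synchronous protocol attains $(1+o(1))\sigma^2/(2K)$ in both models.

### C. Problem Formulation

Logarithms are natural, and $p$ always denotes a prime. Put

$$L=\log\log M,\qquad R=\prod_{p\le M}(1-1/p)^{-1}=(e^\gamma+o(1))\log M .$$

An integer is *smooth* if all its prime factors are at most $M$. For smooth $n$, the rounds whose largest smooth divisor is $n$ have density $1/(Rn)$. We therefore describe a typical round by a random smooth integer $\kappa$ with

$$\mathbb P(\kappa=n)=\frac1{Rn}.$$

The exponents $v_p(\kappa)$ are independent, with $\mathbb P(v_p\ge j)=p^{-j}$. For smooth $m$ we have $\mathbb P(m\mid\kappa)=1/m$. *Conditionally on $m\mid\kappa$, the cofactor $\kappa/m$ has the same law as $\kappa$.*

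**Definition 2 (Policy).** A policy is a random set $\Lambda$ of at most $B$ tiers, each of which divides $\kappa$. Its rates are $r_m=\mathbb P(m\in\Lambda)$. The set of all rate vectors is $\mathcal R$.

**Lemma 1.** *Let $P=\operatorname{lcm}(1,\dots,M)$. The set $\mathcal R$ is a convex polytope. If $P\mid K$, every schedule satisfies $N(K)/K\in\mathcal R$. Every point of $\mathcal R$ is the limit of $N(K)/K$ for some deterministic schedule.*

*Proof.* By the Chinese remainder theorem, $\gcd(\kappa,P)$ has the law of $\gcd(k,P)$ for a uniform residue $k$ modulo $P$. Hence $\mathcal R$ is the average, over the $P$ residues, of the convex hulls of the indicator vectors of the admissible sets. This proves the first two claims. For the third, use the admissible sets with the required frequencies in each residue class. ∎

We study the two optimal values

$$\theta(M,B)=\max_{r\in\mathcal R}\ M\min_m r_m,\qquad V(M,B)=\min_{r\in\mathcal R}\ \frac1{M^2}\sum_{m\le M}\frac1{r_m}.$$

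Since $r_m\le1/m$, we have $\theta\le1$ and $V\ge1/2$. The synchronous rates give both objectives the value $1$.

### D. Standard Estimates

We write $X\ll Y$ for $X=O(Y)$, and $\omega(n)$ for the number of distinct prime factors of $n$. Define the *cost* of a prime $p\le M$ and of a smooth integer $n$ by

$$u(p)=\log\frac{\log M}{\log p}\in[0,L+1],\qquad u(n)=\sum_p v_p(n)u(p).$$

Mertens' theorem gives $\sum_{u(p)\le x}1/p=x+O(1)$ for $0\le x\le L+1$. By partial summation, for an interval $I\subseteq[0,L+1]$ and a function $f$ of bounded variation on $I$,

$$\sum_{u(p)\in I}\frac{f(u(p))}p=\int_If(x)\,dx+O\big(\sup_I|f|+\operatorname{Var}_If\big).\tag{1}$$

If $f$ is multiplicative and $0\le f(p^j)\le A$, then [12, Theorem 01] implies

$$\sum_{n\le X}f(n)\ll_A X\exp\Big(\sum_{p\le X}\frac{f(p)-1}p\Big).\tag{2}$$

In particular, for $X\ge z\ge2$, only $O(X/\log z)$ integers up to $X$ have no prime factor below $z$.

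Finally, let $Q(a)=a\log a-a+1$. The Sathe–Selberg theorem [15, Ch. II.6] gives, for fixed $a>0$,

$$\#\{m\in(M/2,M]:\omega(m)=\lfloor aL\rfloor\}=M(\log M)^{-Q(a)+o(1)}.\tag{3}$$

## III. Convergence Analysis

We first show that $1/\theta$ and $V$ are the exact slowdowns relative to the synchronous protocol.

**Proposition 1.** *In the learning task of Section II-B, for fixed $M$ and $B$,*

$$\lim_{K\to\infty}K\mathcal E_K^{\rm av}=\frac{\sigma^2}{2\,\theta(M,B)},\qquad \lim_{K\to\infty}K\mathcal E_K^{\rm eq}=\frac{\sigma^2}2\,V(M,B).$$

*Proof.* See Appendix A. ∎

To describe $\theta$, define

$$G(b)=\inf_{s>0}\Big\{sb+\int_0^Le^{-sx}dx\Big\}.$$

This function is concave and nondecreasing, with $G(0)=0$. The expression in braces is convex in $s$. It follows that $G(b)=L$ for $b\ge L^2/2$. For $0<b<L^2/2$, the infimum is attained at the root of $\int_0^Lxe^{-sx}dx=b$, and this root satisfies $s\le b^{-1/2}$.

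Rescaling gives $G(\beta L^2)=Lg(\beta)$, where

$$g(\beta)=\inf_{s>0}\Big\{s\beta+\frac{1-e^{-s}}s\Big\},\qquad g(\beta)\sim2\sqrt\beta\quad(\beta\to0).$$

In particular, $G(b)\gg\sqrt L$ for $b\ge L$. From now on, we put

$$b=\log(B\log M)=L+\log B.$$

**Theorem 1.** *As $M\to\infty$, uniformly in $B\ge1$,*

$$\theta(M,B)=\frac{\exp\big((1+o(1))\,G(b)\big)}{\log M}.$$

*In particular, if $\log B=o(L^2)$, then*

$$\theta(M,B)=\frac{\exp\big((2+o(1))\sqrt{L+\log B}\,\big)}{\log M}.$$

*If $\log B\sim\beta L^2$ with $0<\beta<1/2$ fixed, then $\theta(M,B)=(\log M)^{g(\beta)-1+o(1)}$, and $g(\beta)<1$.*

**Theorem 2.** *Let $\Phi$ be the standard normal distribution function. As $M\to\infty$, uniformly in $B\ge1$,*

$$\theta(M,B)=\Phi\left(\frac{\log B-L^2/2}{\sqrt{L^3/3}}\right)+O\left(\frac{\log L}{\sqrt L}\right).$$

*Proof of Theorems 1 and 2.* See Appendix B for the upper bounds and Appendix C for the lower bounds. ∎

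Thus, for fixed $\theta_0\in(0,1)$, the least $B$ with $\theta(M,B)\ge\theta_0$ satisfies

$$\log B=L^2/2+(\Phi^{-1}(\theta_0)+o(1))\sqrt{L^3/3}.$$

The max-min rate is sensitive to a sparse set of tiers with many prime factors. With equal noise variances, such tiers matter less, but a loss remains. To state it, put

$$H(a,\beta)=(a+\beta)\log(a+\beta)-a\log a-\beta\log\beta,$$

with $0\log0=0$. For $c\ge0$, let $\beta_c(a)$ be the largest $\beta\in[0,1]$ such that $H(a,\beta)\le1+c$, and define

$$\Gamma(c)=\sup_{a\ge0}\big\{Q(\beta_c(a))-Q(a)\big\}.$$

**Theorem 3.** *Fix $c\ge0$, and let $M\to\infty$ with $B=(\log M)^{c+o(1)}$. Then*

$$V(M,B)=(\log M)^{\Gamma(c)+o(1)}.$$

*Moreover, $\Gamma(c)>0$ for $c<\log4-1$, and $\Gamma(c)=0$ otherwise.*

*Proof.* See Appendix D. ∎

The constant $\log4-1$ is familiar as a threshold for divisors in short intervals [11], [12].

**Remark 1.** The losses above are caused by the rule $m\mid k$. The synchronous protocol has the same users, the same computation times and only one subchannel. By Proposition 1, no change of aggregation weights or of server memory recovers the loss in our learning task. That proposition does require one fresh gradient per upload, so it does not cover protocols in which skipped users accumulate gradients. Theorems 1–3 concern upload rates only and do not use this assumption.

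Theorem 1 also applies to typical intervals in the problem of Erdős and Pomerance.

**Corollary 1.** *Fix $\varepsilon>0$, and let $W=\lfloor M\log M\,e^{-(2+\varepsilon)\sqrt L}\rfloor$. The density of integers $x$ for which $(x,x+W]$ contains distinct multiples of $1,\dots,M$ tends to zero as $M\to\infty$.*

*Proof.* Let $d$ be this density, and fix a matching for each good residue $x$ modulo $P$. Choose $x$ uniformly modulo $P$, and then $k$ uniformly in $(x,x+W]$. If $x$ is good, select the tier matched to $k$, if there is one. Since $k$ is uniform modulo $P$, this defines a policy with $B=1$ and $r_m=d/W$ for all $m$. Hence $d\le W\theta(M,1)/M\to0$. ∎

We do not prove a matching upper bound for the length of a typical interval.

## IV. Resource Allocation

### A. Selection by Cofactors

The schedule below serves a tier when its cofactor has a small cost. Given $Y\ge0$ and $U\in[0,L+1]$, let

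$$T=\{t\text{ smooth}:\ u(t)\le Y,\ \ u(p)\le U\text{ for every }p\mid t\}.$$

---

**Algorithm 1.** Cofactor selection in round $k$

1. Let $\kappa$ be the largest smooth divisor of $k$.
2. If $\kappa\le M/R$, select tier $\kappa$ and stop.
3. Otherwise, list the tiers $m\in(M/R,M]$ with $m\mid\kappa$ and $\kappa/m\in T$.
4. Select the $B$ largest listed tiers, or all of them if there are fewer.

---

The selection depends only on $k$, so users can compute it in advance.

**Lemma 2.** *There is an absolute constant $C$ such that, for large $M$, Algorithm 1 gives every tier a rate satisfying*

$$Mr_m\ge\frac1R\Big(\sum_{t\in T}\frac1t-CL\,e^{Y+U-b}\Big).$$

*Proof.* If $m\le M/R$, then $r_m\ge\mathbb P(\kappa=m)\ge1/M$. This suffices, because $R^{-1}\sum_{t\in T}1/t\le1$.

Let $m>M/R$, and condition on $\kappa=mt$ with $t$ distributed as $\kappa$. Let $X$ be the number of other listed tiers if $t\in T$, and let $X=0$ otherwise. By Markov's inequality,

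$$mr_m\ge\frac1R\sum_{t\in T}\frac1t-\frac{\mathbb EX}B.\tag{4}$$

Each other listed tier has a cofactor $t'\in T$ with $t'\ne t$, $t'\mid mt$ and $1/R<t'/t<R$. Write $t=nf$ and $t'=nd$, where $n=\gcd(t,t')$. Then

$$d\mid m,\qquad u(d)\le Y-u(n),\qquad d/R<f<dR,\qquad(d,f)\ne(1,1).$$

Neither $d$ nor $f$ has a prime factor below $z=\max\{2,\exp(e^{-U}\log M)\}$. We sum over $f$, $d$ and $n$ in turn.

For fixed $d$, the sum of $1/f$ is $O(\log R/\log z)$. Indeed, the values $f>1$ lie in $O(\log R)$ dyadic ranges, and each range contributes $O(1/\log z)$ by (2). The value $f=1$ occurs only if $z\le d<R$, and in that case $1\le\log R/\log z$.

For fixed $n$, the number of possible $d$ is at most

$$e^{Y-u(n)}\sum_{d\mid m}e^{-u(d)}\le e^{Y-u(n)}\prod_p\Big(1+\frac{\log p}{\log M}\Big)^{v_p(m)}\le e^{Y-u(n)+1}.$$

The last step uses $m\le M$. Note that this bound does not depend on how many divisors $m$ has.

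Finally,

$$\sum_{n\text{ smooth}}\frac{e^{-u(n)}}n=\prod_{p\le M}\Big(1-\frac{\log p}{p\log M}\Big)^{-1}\ll1,$$

because $\sum_{p\le M}(\log p)/p\ll\log M$. Together, these estimates give

$$\mathbb EX\ll\frac{e^Y\log R}{R\log z}\ll\frac{L\,e^{Y+U}}{R\log M}.$$

Insert this in (4), and use $e^b=B\log M$ and $m\le M$. ∎

### B. The Greedy Rule

In our network, the greedy rule of [1] ranks the ready tiers by weights proportional to $\lfloor k/(M+1-m)\rfloor$. For $k\ge M^2$, these weights increase strictly with $m$. The rule then selects the $B$ slowest ready tiers. Let $\theta_{\rm gr}(M,B)$ be $M$ times its smallest rate.

**Proposition 2.** *For large $M$ and every $B\ge1$,*

$$\frac1R\le\theta_{\rm gr}(M,B)\ll\frac{\log(2B)\log\log(4B)}{\log M}.$$

*Proof.* Tier $m$ is selected whenever $\kappa=m$. This gives the lower bound.

For the upper bound, let $D$ be the product of the first $\lceil\log_2(2B)\rceil$ odd primes. It has at least $B$ divisors, and $\log D\ll\log(2B)\log\log(4B)$. If $D>\sqrt M/4$, the claim follows from $\theta_{\rm gr}\le1$. Otherwise, choose $j$ so that $m=2^jD\in(M/4,M/2]$. Then $2^j>\sqrt M$.

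Suppose that $\kappa=mt$ and that $t$ has a prime factor $p\in(D,\sqrt M]$. For each $d_0\mid D$, there is an $i\ge0$ with $d=2^id_0\in[p/2,p)$. Since $2^i<\sqrt M$, we have $d\mid m$. Thus $mp/d$ divides $\kappa$ and lies in $(m,M]$.

Different choices of $d_0$ give different tiers. At least $B$ slower tiers are therefore ready, and $m$ is not selected. Hence

$$r_m\le\frac1m\prod_{D<p\le\sqrt M}\Big(1-\frac1p\Big)\ll\frac{\log D}{M\log M}.\qquad∎$$

The ratio $\theta/\theta_{\rm gr}$ is therefore always at most $R$. At $B=1$, it equals $\exp((2+o(1))\sqrt L)$ by Theorem 1. At $B=\lceil e^{L^2}\rceil$, Theorem 2 shows that it is $\gg\log M/(L^2\log L)$.

All uploads have the same size here, so the greedy rule solves each per-round subproblem of [1] exactly. The gap comes from the decomposition into those subproblems.

## V. Numerical Examples

Take $B=1$. For $M\le3$, selecting the slowest ready tier gives $\theta=1$.

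For $M=4$, tiers $2,3,4$ share eight of the twelve residues, so $\theta\le8/9$. To attain this value:

- Give residues $4,8$ to tier $4$, residues $3,9$ to tier $3$, and residues $2,10$ to tier $2$.
- Split residue $0$ between tiers $4$ and $3$ in the ratio $2:1$.
- Split residue $6$ between tiers $2$ and $3$ in the ratio $2:1$.
- Give the remaining four residues to tier $1$.

The greedy rule gives tier $2$ only the residues $2$ and $10$, so $\theta_{\rm gr}=2/3$.

The unavoidable loss is thus small for the at most four tiers simulated in [1], and it grows slowly with $M$. Table I summarizes the asymptotic regimes. Its first row uses the numerical value $\Gamma(0)\approx0.152$, attained near $a=1.2$.

**Table I.** Asymptotic behavior as $M\to\infty$.

| Budget $B$ | Optimal $\theta$ | Greedy $\theta_{\rm gr}$ | Equal-noise slowdown $V$ |
|---|---|---|---|
| $1$ | $e^{(2+o(1))\sqrt L}/\log M$ | $\Theta(1/\log M)$ | $(\log M)^{\Gamma(0)+o(1)}$ |
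| $\lceil\log M\rceil$ | $e^{(2\sqrt2+o(1))\sqrt L}/\log M$ | $O(L\log L/\log M)$ | $(\log M)^{o(1)}$ |
| $\lceil e^{L^2/2}\rceil$ | $1/2+o(1)$ | $O(L^2\log L/\log M)$ | $\Theta(1)$ |

## VI. Conclusion

We determined the asymptotic cost of aligned uploads for TT-Fed with one user per tier and identical error-free links. With polylogarithmic bandwidth, every schedule loses a factor $(\log M)^{1-o(1)}$ in max-min rate against a synchronous protocol with one subchannel. The loss disappears at $B=\exp((\frac12+o(1))(\log\log M)^2)$, under a selection rule based on cofactors. Fading links and unequal tier sizes remain open.

## Appendix A: Proof of Proposition 1

*Upper bounds.* Use a deterministic schedule whose limiting rate vector is optimal. Average the samples within each tier, and then average the $M$ results. The expected excess loss is

$$\frac1{2M^2}\sum_m\frac{\sigma_m^2}{N_m(K)}.$$

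This gives both upper bounds.

*Lower bounds.* The minimax loss is nonincreasing in $K$, so we may assume $P\mid K$. Fix the variances, and draw the means independently with $\mu_m\sim\mathcal N(0,\tau^2\sigma_m^2)$.

Each selection depends only on earlier observations and on independent randomness. Given the transcript, the $\mu_m$ are therefore independent Gaussians with variances $\sigma_m^2/(N_m(K)+\tau^{-2})$. By Lemma 1, the Bayes loss is at least

$$\min_{r\in\mathcal R}\ \frac1{2M^2}\sum_m\frac{\sigma_m^2}{Kr_m+\tau^{-2}}.\tag{5}$$

For equal variances, let $\tau\to\infty$. By compactness of $\mathcal R$, the bound increases to $\sigma^2V/(2K)$.

For the average variance model, the minimax theorem gives a probability vector $\eta$ with $\sum_m\eta_mr_m\le\theta/M$ for all $r\in\mathcal R$. Take $\sigma_m^2=M\sigma^2\eta_m$. By Jensen's inequality, (5) is at least $\sigma^2/(2K\theta+2M\tau^{-2})$. Let $\tau\to\infty$. ∎

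## Appendix B: Proof of the Upper Bounds in Theorems 1 and 2

Let $\Lambda$ be a policy with $r_m\ge\theta/M$ for all $m$.

### 1) Transfer to all scales

Put $\varepsilon=1/L$. For $n\le\varepsilon M$, let $j\ge0$ be least with $(1+\varepsilon)^j\ge n$, and set $\nu(n)=\lfloor M/(1+\varepsilon)^j\rfloor$. Then

$$(1-2\varepsilon)M\le\nu(n)\,n\le M.$$

For large $M$, the function $\nu$ takes at most $2L\log M$ values.

For each such value $\nu$, let $\Lambda^{(\nu)}$ be a random set whose law given $\kappa=k$ is the law of $\Lambda$ given $\kappa=\nu k$. Define

$$\Lambda^*=\{n\le\varepsilon M:\ \nu(n)\,n\in\Lambda^{(\nu(n))}\}.$$

Every element of $\Lambda^*$ divides $\kappa$, and

$$|\Lambda^*|\le N:=2Le^b.$$

The law of $\nu\kappa$ is the law of $\kappa$ conditioned on $\nu\mid\kappa$. Hence, for $n\le\varepsilon M$,

$$\mathbb P(n\in\Lambda^*)=\nu(n)\,r_{\nu(n)n}\ge(1-2\varepsilon)\frac\theta n.\tag{6}$$

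### 2) A prior on the tiers

Let $\mathcal P$ be the set of primes with $2\log L\le u(p)<L-\log L$. These primes exceed $\log M$. For $p\in\mathcal P$, put

$$x_p=\frac{e^{u(p)}}{L^2}=\frac{\log M}{L^2\log p},\qquad\text{so that}\qquad1\le x_p\le\frac p{L^3}.$$

Let $x(n)=\prod_{p\mid n}x_p$ if $n$ is a squarefree product of primes from $\mathcal P$, and let $x(n)=0$ otherwise. Define the probability distribution

$$\pi(n)=\frac{x(n)}{nZ},\qquad Z=\prod_{p\in\mathcal P}\Big(1+\frac{x_p}p\Big).$$

Under $\pi$, the primes of $\mathcal P$ divide $n$ independently, with probabilities $x_p/(p+x_p)$. Therefore

$$\mathbb E_\pi\log n\le\frac{\log M}{L^2}\sum_{p\in\mathcal P}\frac1p\ll\frac{\log M}L.$$

Markov's inequality gives $\pi(n\le\varepsilon M)=1-O(1/L)$. Together with (6), this yields

$$S:=\frac1Z\,\mathbb E\sum_{n\in\Lambda^*}x(n)\ge\big(1-O(1/L)\big)\theta.\tag{7}$$

We now bound $S$ in two ways.

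### 3) The bound for Theorem 1

If $b\ge L^2/2$, then $G(b)=L$, and the bound $\theta\le1$ suffices. Otherwise, let $s$ attain the infimum defining $G(b)$. Then $0<s\le b^{-1/2}<1$.

Put $q=1/(1-s)$. By Hölder's inequality,

$$\sum_{n\in\Lambda^*}x(n)\le N^s\Big(\sum_{n\mid\kappa}x(n)^q\Big)^{1/q}=N^s\prod_{p\in\mathcal P,\ p\mid\kappa}(1+x_p^q)^{1/q}.$$

For $x\ge1$, concavity of the $q$-th root gives

$$(1+x^q)^{1/q}\le x+x^{1-q}/q\le x+x^{-s}.$$

Taking expectations and dividing by $Z$, we obtain

$$S\le N^s\prod_{p\in\mathcal P}\Big(1-\frac{1-x_p^{-s}}{p+x_p}\Big).$$

We have $1/(p+x_p)=(1+O(L^{-3}))/p$ and $\log x_p=u(p)-2\log L$. Hence (1) gives

$$\sum_{p\in\mathcal P}\frac{1-x_p^{-s}}{p+x_p}=\int_0^{L-3\log L}(1-e^{-sx})\,dx+O(1)\ge L-3\log L-\int_0^Le^{-sx}dx-O(1).$$

Since $N^s\le2Le^{sb}$, it follows from (7) that

$$\theta\ll\frac{L^4e^{G(b)}}{\log M}.$$

As $G(b)\gg\sqrt L$, this is the required bound.

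### 4) The bound for Theorem 2

Draw $n$ from $\pi$, draw an independent copy $t$ of $\kappa$, and set $k=nt$. A pair $(n,k)$ with $n\mid k$ then has probability $x(n)\mathbb P(\kappa=k)/Z$.

Given $k$, draw $\Lambda^*(k)$ from the law of $\Lambda^*$ given $\kappa=k$, independently of $n$. Then $S=\mathbb P(n\in\Lambda^*(k))$. The posterior probability of the drawn $n$ is

$$\mathbb P(n\mid k)=\frac{x(n)}{\prod_{p\in\mathcal P,\ p\mid k}(1+x_p)}\le e^{-W},\qquad W=\sum_{p\in\mathcal P}\mathbf 1\{p\mid t,\ p\nmid n\}\log x_p.$$

In a list of size at most $N$, the elements with posterior probability at most $1/(NL)$ have total posterior probability at most $1/L$. Hence

$$S\le\mathbb P\big(W<\log(NL)\big)+1/L.\tag{8}$$

The indicators in $W$ are independent, with means $1/(p+x_p)$. By (1),

$$\mathbb EW=L^2/2+O(L\log L),\qquad\operatorname{Var}W=L^3/3+O(L^2\log L).$$

Each summand lies in $[0,L]$, so the Berry–Esseen error is $O(L^{-1/2})$. Also, $\log(NL)=\log B+O(L)$. Thus (7) and (8) prove the upper bound in Theorem 2. ∎

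## Appendix C: Proof of the Lower Bounds in Theorems 1 and 2

### 1) Theorem 2

Apply Lemma 2 with $Y=\log B$ and $U=L+1$. This gives

$$\theta\ge\mathbb P\big(u(\kappa)\le\log B\big)-O(L/\log M).$$

The variable $u(\kappa)=\sum_pv_p(\kappa)u(p)$ is a sum of independent terms. Each $v_p$ has mean and variance $1/p+O(1/p^2)$, and third absolute central moment $O(1/p)$.

By (1), the sum has mean $L^2/2+O(L)$ and variance $L^3/3+O(L^2)$. The third absolute central moments of its terms add up to $O(L^4)$. The Berry–Esseen theorem gives the claim, with error $O(L^{-1/2})$.

### 2) Theorem 1

Fix $\varepsilon\in(0,1/2)$. Implied constants in this part may depend on $\varepsilon$. Put

$$b_1=(1-\varepsilon)\min\{b,L^2/2\},\qquad I_j=\int_0^Lx^je^{-sx}dx,$$

where $s>0$ is chosen so that $I_1=b_1$. Then $G(b_1)=sb_1+I_0$.

From $e^{-sL}L^2/2\le I_1\le(1-\varepsilon)L^2/2$, we get $sL\ge\varepsilon$. With $h=1/s$, it follows that $I_j\asymp h^{j+1}$ for $j=0,1,2$. In particular, $h\asymp\sqrt{b_1}$, which tends to infinity uniformly in $B$.

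Choose

$$Y=(1+\varepsilon)b_1,\qquad U=\min\{L+1,\ h^{3/2}\}.$$

Then $Y\le(1-\varepsilon^2)b$ and $U+\log L=o(b)$. The term $CLe^{Y+U-b}$ in Lemma 2 is therefore $o(1)$. Since $1\in T$, we obtain

$$\theta\log M\gg\sum_{t\in T}\frac1t.\tag{9}$$

To estimate this sum, put $\rho_p=e^{-su(p)}/p$. Draw an integer $t$, all of whose prime factors satisfy $u(p)\le U$, with probability

$$\frac{e^{-su(t)}}{tZ_s},\qquad Z_s=\prod_{u(p)\le U}(1-\rho_p)^{-1}.$$

Its exponents are independent geometric variables with ratios $\rho_p\le1/2$. For $j=0,1,2$,

$$\sum_{u(p)\le U}u(p)^j\rho_p=(1+o(1))I_j,\qquad\sum_{u(p)\le U}u(p)^j\rho_p^2\ll h^j.$$

Indeed, the error in (1) is $O(h^j)$, and the integral beyond $h^{3/2}$ is $o(h^{j+1})$. Consequently,

$$\log Z_s\ge(1-o(1))I_0,\qquad\mathbb E\,u(t)=(1+o(1))b_1,\qquad\operatorname{Var}u(t)\ll h^3=o(b_1^2).$$

By Chebyshev's inequality, $|u(t)-b_1|\le\varepsilon b_1$ with probability at least $1/2$ for large $M$. Every such $t$ lies in $T$, so

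$$\sum_{t\in T}\frac1t\ge\tfrac12Z_se^{(1-\varepsilon)sb_1}\ge\tfrac12\exp\big((1-\varepsilon-o(1))G(b_1)\big).$$

Concavity of $G$ gives $G(b_1)\ge(1-\varepsilon)G(b)$. Insert this in (9), and let $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 3

### 1) The sign of $\Gamma$

The function $H$ is increasing in both arguments and homogeneous of degree one. Also, $H(1,1)=\log4$. Taking $a=1$ shows that $\Gamma(c)\ge0$, with strict inequality when $1+c<\log4$.

Suppose that $1+c\ge\log4$. For $a\le1$, we have $\beta_c(a)=1$, and $Q(1)=0$. For $a>1$, we use the binary entropy bound $H(a,\beta)\le\sqrt{a\beta}\,\log4$ from [16]. It gives $\beta_c(a)\ge1/a$. Hence

$$Q(\beta_c(a))\le Q(1/a)\le Q(a),$$

because $Q$ decreases on $[0,1]$ and $Q(e^x)-Q(e^{-x})=2(x\cosh x-\sinh x)\ge0$ for $x\ge0$. Thus $\Gamma(c)=0$.

### 2) The lower bound on $V$

If $\Gamma(c)=0$, use $V\ge1/2$. Otherwise, fix $a$ such that $\beta=\beta_c(a)$ satisfies $Q(\beta)>Q(a)$. Then $\beta<1$, so $H(a,\beta)=1+c$. This forces $a>0$. It also forces $a+\beta>1$, because $H(a,\beta)\le(a+\beta)\log2$. Direct calculation gives

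$$Q(a+\beta)=Q(a)+Q(\beta)+c.\tag{10}$$

Let $A$ be the set counted in (3). For any policy,

$$\sum_{m\in A}r_m\le B\,\mathbb P\big(\omega(\kappa)\ge(a+\beta)L-1\big)+\sum_{m\in A}\mathbb P\big(m\mid\kappa,\ \omega(\kappa)<(a+\beta)L-1\big).$$

The variable $\omega(\kappa)$ is a sum of independent indicators and has mean $L+O(1)$. By the Chernoff bound, the first term is at most $(\log M)^{c-Q(a+\beta)+o(1)}$.

In the second term, write $\kappa=mt$. At most $\beta L$ primes divide $t$ and not $m$. The number of such primes is a sum of independent indicators with mean $L-O(\log L)$, since $\omega(m)=O(L)$. Each summand is therefore at most $m^{-1}(\log M)^{-Q(\beta)+o(1)}$.

By (3) and (10), both terms are at most $(\log M)^{-Q(a)-Q(\beta)+o(1)}$. The Cauchy–Schwarz inequality now gives

$$\frac1{M^2}\sum_m\frac1{r_m}\ge\frac{(|A|/M)^2}{\sum_{m\in A}r_m}\ge(\log M)^{Q(\beta)-Q(a)-o(1)}.$$

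Taking the supremum over $a$ proves the lower bound.

### 3) The upper bound on $V$

Fix an integer $J\ge2$, and put $\ell=L/J$. Implied constants may depend on $J$ and $c$. For $2\le j\le J$, let block $j$ consist of the primes with

$$(j-1)\ell<\log\log p\le j\ell.$$

Its reciprocal sum is $\ell+O(1)$. Let $\omega_j(m)$ count the primes of block $j$ that divide $m$. All sums and products over $j$ run from $2$ to $J$.

*Exceptional tiers.* Call $m$ exceptional if $m\le M/R$ or $\omega(m)>4L$. Applying (2) to $2^{\omega(n)}$ shows that there are $O(M/\log M)$ exceptional tiers. The policy that selects $\kappa$ whenever $\kappa\le M$ gives every tier a rate of at least $1/(RM)$. Under this policy, the exceptional tiers contribute $O(1)$ to $M^{-2}\sum_m1/r_m$.

*Types.* Group the other tiers by their type $(\omega_2(m),\dots,\omega_J(m))$. There are $(\log M)^{o(1)}$ types. We construct one policy for each type, and mix these policies uniformly with the preceding one. Mixing costs only a factor $(\log M)^{o(1)}$.

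Fix a type, and write $\omega_j(m)=a_j\ell$, so that $a_j\le4J$. Apply (2) to $\prod_ja_j^{\omega_j(n)}$, with $0^0=1$. The number of tiers of this type is

$$\ll M\exp\Big(-\ell\sum_jQ(a_j)\Big).\tag{11}$$

*The policy for one type.* Put $\beta_j=\beta_c(a_j)$ and $n_j=\lfloor\beta_j\ell\rfloor$. Let $T'$ consist of the squarefree integers with exactly $n_j$ prime factors in each block $j$ and no other prime factors. List the tiers $m$ of our type with $\kappa/m\in T'$. Select $B$ of them uniformly at random, or all of them if there are fewer.

Consider drawing $n_j$ primes independently from each block $j$, with probabilities proportional to $1/p$. All these primes exceed $\exp(e^\ell)$, so the draws are distinct with probability $1-o(1)$. Conditionally on this event, their product has the law of $\kappa$ given $\kappa\in T'$. Stirling's formula then gives, uniformly in the type,

$$\mathbb P(\kappa\in T')=\frac{1-o(1)}R\prod_j\frac{(\ell+O(1))^{n_j}}{n_j!}=\exp\Big(-\ell-\ell\sum_jQ(\beta_j)+o(L)\Big).\tag{12}$$

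*Competing tiers.* Fix a tier $m$ of this type, and condition on $\kappa=mt$ with $t\in T'$. Generate $t$ by the draws above. Let $X$ be the number of other listed tiers.

Each such tier has a cofactor $t'\in T'$ with $t'\ne t$, $t'\mid mt$ and $1/R<t'/t<R$. Let $j$ be the highest block in which $t'$ and $t$ differ. In each block $i\le j$, the integer $t'$ is described by choosing $n_i$ items from the $a_i\ell$ primes of $m$ and the $n_i$ draws. In block $j$, at least one draw is left out. The number of such patterns is at most

$$\prod_{i=2}^j\binom{a_i\ell+n_i}{n_i}\le\exp\Big(\ell\sum_{i=2}^jH(a_i,\beta_i)\Big)\le e^{(1+c)(j-1)\ell}.$$

For a fixed pattern, work with the independent draws, and fix all of them except one omitted draw in block $j$. This determines $t'$. The condition $1/R<t'/t<R$ then confines the remaining prime to an interval whose endpoints have ratio $R^2$.

By Chebyshev's prime bound, the primes of block $j$ in any dyadic range have reciprocal sum $O(e^{-(j-1)\ell})$. The pattern therefore meets the condition with probability $O(Le^{-(j-1)\ell})$. Conditioning on distinct draws increases this by at most a factor $1+o(1)$. Summing over the patterns and over $j$, we obtain

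$$\mathbb EX\ll L(\log M)^c=B(\log M)^{o(1)}.$$

By Jensen's inequality, the conditional probability of selecting $m$ is

$$\mathbb E\min\Big\{1,\frac B{X+1}\Big\}\ge\frac B{B+\mathbb EX}\ge(\log M)^{-o(1)}.$$

Thus $r_m\ge M^{-1}\mathbb P(\kappa\in T')(\log M)^{-o(1)}$. By (11) and (12), the contribution of this type to $M^{-2}\sum_m1/r_m$ is at most

$$\exp\Big(\ell+\ell\sum_j\big[Q(\beta_j)-Q(a_j)\big]+o(L)\Big)\le(\log M)^{1/J+\Gamma(c)+o(1)}.$$

Sum over the types, and let $J\to\infty$. ∎

## References

[1] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," arXiv:2204.12426, 2022.

[2] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for federated optimization with asynchronous and heterogeneous clients updates," arXiv:2206.10189, 2022.

[3] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

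[4] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[5] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, 2003.

[6] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," arXiv:2606.27104, 2026.

[7] P. Erdős and C. Pomerance, "Matching the natural numbers up to $n$ with distinct multiples in another interval," *Indag. Math.*, vol. 83, pp. 147–161, 1980.

[8] W. van Doorn, "On the length of an interval that contains distinct multiples of the first $n$ positive integers," arXiv:2601.16972, 2026.

[9] S. D. Kominers, "Long intervals without distinct multiples of the first $n$ positive integers," arXiv:2607.10431, 2026.

[10] K. Chen and S. Korsky, "Improved bounds for distinct multiples in intervals," arXiv:2607.26450, 2026.

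[11] K. Ford, "The distribution of integers with a divisor in a given interval," *Ann. of Math.*, vol. 168, pp. 367–433, 2008.

[12] R. R. Hall and G. Tenenbaum, *Divisors*. Cambridge University Press, 1988.

[13] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[14] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[15] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed. American Mathematical Society, 2015.

[16] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
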